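\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\mbf}[1]{\mathbf{#1}}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{On the optimal regularization parameter for the two--step estimate of the cross--power spectrum: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cross--power spectrum of an indirectly measured process is often estimated by inverting the data with a regularization method and taking the spectrum of the result. For white signal and noise, Vallarino, Sommariva, Piana and Sorrentino compared the best regularization parameter for the spectrum with the best one for the signal, and found that: (i) for truncated SVD they agree; (ii) for the Tikhonov method the former is less than half the latter. We give a short proof of these results, and of the accompanying two--sided bound, that uses neither Kronecker products nor derivatives. The signal error compares each filter factor with the Wiener factor, while the spectral error compares its square with the Wiener factor; the constant one half comes from expanding this square. We also extend (ii) to long finite records and to signals with lagged correlations.
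\end{abstract}

\noindent{\it Keywords\/}: regularization theory, cross--power spectrum, filter factors, Wiener filter, M/EEG functional connectivity.

\section{Introduction}

In many dynamical inverse problems one wants to recover both a hidden multivariate signal and the statistical relations among its components. In magneto/electro--encephalography (M/EEG), for example, functional connectivity is usually studied in two steps: the source time courses are reconstructed by regularized inversion, and their cross--power spectrum is then computed. Simulations by Hincapi\'e et al.\ \cite{hi16} indicated that connectivity calls for much less regularization than source power does.

Vallarino, Sommariva, Piana and Sorrentino \cite{va20} explained this effect for white signal and noise. Their main theorem states that the optimal Tikhonov parameter for the cross--spectrum is less than half the optimal parameter for the signal. They also located the former in an explicit interval, and showed that the two optima agree for the truncated Singular Value Decomposition (tSVD). Later work has examined more realistic signals by simulation \cite{va21,va23} and has developed a one--step estimator \cite{ca24}. The only proof of the theorem that we know is the original one. It expands the spectral error into four terms in a Kronecker product basis, specializes to white processes, differentiates with respect to the parameter, factorizes each addend of the derivative, and studies the roots as functions of the singular values.

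Here we show that these computations can be avoided. The covariance of the reconstruction is diagonal in the singular basis, so that the spectral error has just one square for each singular value $\sigma$. If $r$ is the optimal parameter for the signal, this square vanishes at the parameter $h>0$ given by
\[
2h+h^2/\sigma^2=r ,
\]
and therefore $h<r/2$.

The underlying principle is classical: the Wiener filter minimizes the mean square error, whereas the square roots of its factors reproduce the power of the signal. It is known in image restoration as power spectrum equalization \cite{ah77}, and it also appears in constrained Bayes estimation \cite{lo84} and in the perception--distortion tradeoff \cite[Example 1]{bm18}, \cite{fr21}. Our contribution is to use it to prove the theorems of \cite{va20}. From that paper we keep the filter factor setting and the idea of bracketing the optimum one component at a time, but we assume none of its results.

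Section 2 fixes the model, Section 3 computes the two errors, and Section 4 proves the three theorems of \cite{va20}. Section 5 gives two extensions, on which nothing earlier depends, and Section 6 concludes.

\section{Definition of the problem}

Consider the model
\begin{equation}
\mbf{Y}(t)=\mbf{G}\mbf{X}(t)+\mbf{N}(t),
\end{equation}
where the signal $\mbf{X}(t)\in\mathbb{R}^N$ and the noise $\mbf{N}(t)\in\mathbb{R}^M$ are independent, zero--mean, white Gaussian processes with covariances $\omega^2\mbf{I}_N$ and $\alpha^2\mbf{I}_M$, with $\omega,\alpha>0$. The matrix $\mbf{G}$ has rank $M\le N$, singular values $\sigma_1\ge\dots\ge\sigma_M>0$, and orthonormal bases $\mbf{u}_1,\dots,\mbf{u}_M$ and $\mbf{v}_1,\dots,\mbf{v}_N$ of left and right singular vectors. Realizations are written in lower case and have length $T$. The two steps are the following.

\begin{itemize}
\item[(i)] The signal is reconstructed by means of filter factors $\varphi_i=\varphi_i(\lambda)$ \cite{ha98}:
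\begin{equation}\label{eq:rec}
\mbf{X}_\lambda(t)=\sum_{i=1}^M\varphi_i\,\frac{\mbf{u}_i^\top\mbf{Y}(t)}{\sigma_i}\,\mbf{v}_i .
\end{equation}
For tSVD, $\lambda\in\{1,\dots,M\}$, and $\varphi_i$ is $1$ for $i\le\lambda$ and $0$ otherwise. For the Tikhonov method, $\lambda\ge0$ and $\varphi_i=(1+\lambda/\sigma_i^2)^{-1}$.

\item[(ii)] Welch's estimator \cite{we67} is applied to $\mbf{x}_\lambda$. For a record $\mbf{z}$ with $P$ segments $\mbf{z}^p$ of length $L$, and a real window $w$ with $W=\frac1L\sum_t w(t)^2>0$, it is defined for $f=0,\dots,L-1$ by
\begin{equation}\label{eq:welch}
\mbf{S}^{\mbf{z}}(f)=\frac{L}{PW}\sum_{p=1}^P\hat{\mbf{z}}^p(f)\hat{\mbf{z}}^p(f)^*,
\qquad
\hat{\mbf{z}}^p(f)=\frac1L\sum_{t=0}^{L-1}w(t)\mbf{z}^p(t)e^{-2\pi\mathrm{i}ft/L}.
\end{equation}
\end{itemize}

Up to constant factors, which do not move the minimizers, the errors considered in \cite{va20} are
\begin{equation}\label{eq:sample}
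\frac{1}{T\omega^2}\sum_t\|\mbf{x}_\lambda(t)-\mbf{x}(t)\|_2^2
\qquad\text{and}\qquad
\frac{1}{L\omega^4}\sum_f\|\mbf{S}^{\mbf{x}_\lambda}(f)-\mbf{S}^{\mbf{x}}(f)\|_F^2 ,
\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm. The theorems of that paper concern the limit of long records, in which sample second moments and Welch estimates are replaced by their expectations. Now $\mbf{X}$ and $\mbf{X}_\lambda$ are white, and for a white process the expectation of $\mbf{S}^{\mbf{z}}(f)$ is the covariance matrix, because products of samples at distinct times have mean zero. Dropping $t$ from the notation, we arrive at the following definition.

\begin{definition}\label{def:err}
The reconstruction errors for the signal and for the cross--spectrum are
\[
\varepsilon_{\mbf{x}}(\lambda)=\omega^{-2}E\|\mbf{X}_\lambda-\mbf{X}\|_2^2,
\qquad
\varepsilon_{\mbf{S}}(\lambda)=\|\omega^{-2}\Cov(\mbf{X}_\lambda)-\mbf{I}_N\|_F^2 .
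\]
Their minimizers, denoted by $\lambda_{\mbf{x}}^*$ and $\lambda_{\mbf{S}}^*$, are called optimal parameters.
\end{definition}

\section{Reconstruction errors with Wiener factors}

We introduce the noise--to--signal ratio and the \emph{Wiener factors}
\[
r=\alpha^2/\omega^2,\qquad \psi_i=(1+r/\sigma_i^2)^{-1}\in(0,1).
\]

\begin{proposition}\label{prop:err}
For any filter factors,
\begin{align}
\varepsilon_{\mbf{x}}(\lambda)&=\sum_{i=1}^M\frac{(\varphi_i-\psi_i)^2}{\psi_i}+N-\sum_{i=1}^M\psi_i,\label{eq:ex}\\
\varepsilon_{\mbf{S}}(\lambda)&=\sum_{i=1}^M\left(\frac{\varphi_i^2}{\psi_i}-1\right)^2+N-M.\label{eq:eS}
\end{align}
\end{proposition}

\begin{proof}
The variables $Z_i=\mbf{u}_i^\top\mbf{Y}/\sigma_i=\mbf{v}_i^\top\mbf{X}+\mbf{u}_i^\top\mbf{N}/\sigma_i$ are uncorrelated, with variances $\omega^2+\alpha^2/\sigma_i^2=\omega^2/\psi_i$. Since $\mbf{X}_\lambda=\sum_i\varphi_iZ_i\mbf{v}_i$, the matrix $\omega^{-2}\Cov(\mbf{X}_\lambda)$ is diagonal in the orthonormal basis $(\mbf{v}_i)$, with entries $\varphi_i^2/\psi_i$ followed by $N-M$ zeros. This gives (\ref{eq:eS}). Moreover $E[Z_i\,\mbf{v}_i^\top\mbf{X}]=\omega^2$, so that $\varepsilon_{\mbf{x}}=\sum_i(\varphi_i^2/\psi_i-2\varphi_i)+N$, and completing the squares gives (\ref{eq:ex}).
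\end{proof}

\begin{remark}
These are the functions minimized in \cite{va20}. For the Tikhonov method, multiplying them by $T\omega^2$ and $L\omega^4$ gives equations (22) and (23) of that paper. In particular, the three sums in (23), including the mixed one, arise from expanding the square of $\varphi_i^2/\psi_i-1=(\varphi_i^2-1)+r\varphi_i^2/\sigma_i^2$.
\end{remark}

\section{Comparison of the optimal regularization parameters: two methods}

By Proposition \ref{prop:err}, the ideal filter satisfies $\varphi_i=\psi_i$ for the signal and $\varphi_i^2=\psi_i$ for the cross--spectrum. We now deduce the theorems of \cite{va20}, keeping their original numbers.

\subsection{Truncated SVD}

\begin{theorem}\label{th:tsvd}
For tSVD, $\varepsilon_{\mbf{x}}$ and $\varepsilon_{\mbf{S}}$ have the same minimizers. The largest one is $\max\{\lambda:\sigma_\lambda\ge\alpha/\omega\}$, or $1$ if this set is empty, and it is the only one if no singular value equals $\alpha/\omega$.
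\end{theorem}

\begin{proof}
Switching $\varphi_i$ from $0$ to $1$ adds $r/\sigma_i^2-1$ to (\ref{eq:ex}) and $(r/\sigma_i^2)^2-1$ to (\ref{eq:eS}). Hence, as components are added in order, both errors strictly decrease while $\sigma_i>\alpha/\omega$, stay constant while $\sigma_i=\alpha/\omega$, and strictly increase afterwards.
\end{proof}

\subsection{Tikhonov}

\begin{theorem}\label{th:tik}
For the Tikhonov method, the unique minimizer of $\varepsilon_{\mbf{x}}$ is $\lambda_{\mbf{x}}^*=\alpha^2/\omega^2$. The error $\varepsilon_{\mbf{S}}$ attains its minimum, and every minimizer satisfies
\[
\lambda_{\mbf{S}}^*<\frac{\lambda_{\mbf{x}}^*}{2}.
\]
\end{theorem}

\begin{proof}
Each $\varphi_i(\lambda)$ decreases strictly and continuously from $1$ towards $0$, and $\varphi_i(r)=\psi_i$. The squares in (\ref{eq:ex}) therefore vanish exactly at $\lambda=r$, and $\lambda_{\mbf{x}}^*=r$.

Likewise, the $i$--th square in (\ref{eq:eS}) strictly decreases up to the point $h_i>0$ where $\varphi_i(h_i)^2=\psi_i$, and strictly increases after it. So the continuous function $\varepsilon_{\mbf{S}}$ attains its minimum, and does so only in $[\min_ih_i,\max_ih_i]$. The equation for $h_i$ reads $(1+h_i/\sigma_i^2)^2=1+r/\sigma_i^2$, that is,
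\begin{equation}\label{eq:h}
2h_i+\frac{h_i^2}{\sigma_i^2}=r .
\end{equation}
Hence $h_i<r/2$ for every $i$.
\end{proof}

The same equation yields the two--sided bound.

\begin{theorem}\label{th:int}
For the Tikhonov method, every $\lambda_{\mbf{S}}^*$ lies in $[h(\sigma_M),h(\sigma_1)]$, where $h(z)=-z^2+\sqrt{z^4+z^2\alpha^2/\omega^2}$.
\end{theorem}

\begin{proof}
The positive root of (\ref{eq:h}) is $h_i=h(\sigma_i)$. It grows with $\sigma_i$, because the left side of (\ref{eq:h}) increases with $h_i$ and decreases with $\sigma_i$. The interval found above is thus $[h(\sigma_M),h(\sigma_1)]$.
\end{proof}

\begin{remark}
The constant $1/2$ cannot be lowered. If all singular values equal $\sigma$, then $\lambda_{\mbf{S}}^*=h(\sigma)$, and (\ref{eq:h}) gives $0<r-2\lambda_{\mbf{S}}^*<r^2/(4\sigma^2)$, which tends to $0$ as $\sigma\to\infty$.
\end{remark}

\begin{remark}
The proofs involve second moments only, so Gaussianity has played no role. They also apply to any nonzero $\mbf{G}$, once $M$ is replaced by the rank of $\mbf{G}$ in (\ref{eq:rec}) and in the subsequent formulas.
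\end{remark}

\section{Beyond the ideal setting: finite records and temporal structure}

We first return from Definition \ref{def:err} to the errors of a single realization.

\begin{proposition}\label{prop:finite}
Fix $L$, the window and the shift between consecutive segments, and let $T\to\infty$. Almost surely, for all large $T$, the Tikhonov errors (\ref{eq:sample}) attain their minima, and any respective minimizers satisfy $\hat\lambda_{\mbf{S}}<\hat\lambda_{\mbf{x}}/2$.
\end{proposition}

\begin{proof}
The errors (\ref{eq:sample}) are polynomials of degree at most four in $(\varphi_1,\dots,\varphi_M)\in[0,1]^M$. Their coefficients are continuous functions of the sample second moments and the Welch estimates of the joint record $(\mbf{x},\mbf{n})$. These converge almost surely to their expectations by the strong law of large numbers, since the segments split into finitely many families of disjoint, hence independent, segments. Setting $\varphi_i(\infty)=0$, we obtain continuous functions on the compact interval $[0,\infty]$ that converge uniformly to $\varepsilon_{\mbf{x}}$ and $\varepsilon_{\mbf{S}}$. Their minimizers exist and can accumulate only at minimizers of the limits. The proof of Theorem \ref{th:tik} holds unchanged on $[0,\infty]$, so $\hat\lambda_{\mbf{x}}\to r$ and $\limsup\hat\lambda_{\mbf{S}}\le\max_ih_i<r/2$. In particular, the minimizers are eventually finite.
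\end{proof}

Numerical evidence in \cite{va20,va21} suggests that temporal structure in the signal lowers $\lambda_{\mbf{S}}^*$ further. When the covariance at lag zero is kept fixed, we can prove that it never raises it.

\begin{proposition}\label{prop:col}
Keep the assumptions on the noise, but let $\mbf{X}$ be any zero--mean stationary process with $\Cov(\mbf{X}(t))=\omega^2\mbf{I}_N$. Define the Tikhonov errors from (\ref{eq:sample}), again replacing sample moments and Welch estimates by their expectations. Then $\lambda_{\mbf{x}}^*=r$, and every minimizer of the spectral error is at most $\lambda_0<r/2$, where $\lambda_0$ is the largest minimizer in the white case.
\end{proposition}

\begin{proof}
The signal error depends only on moments at lag zero, and is unchanged. Write $E\,\mbf{S}^{\mbf{x}}(f)=\omega^2(\mbf{I}_N+\mbf{D}(f))$; Parseval's identity in (\ref{eq:welch}) gives $\sum_f\mbf{D}(f)=0$. Put $\varphi_i=0$ for $i>M$ and $\mbf{R}=\sum_i\varphi_i\mbf{v}_i\mbf{v}_i^\top$. As $\mbf{X}_\lambda$ is $\mbf{R}\mbf{X}$ plus independent white noise, $E\,\mbf{S}^{\mbf{x}_\lambda}(f)=\Cov(\mbf{X}_\lambda)+\omega^2\mbf{R}\mbf{D}(f)\mbf{R}$. The terms linear in $\mbf{D}$ cancel in the sum over $f$, so the spectral error is
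\[
\varepsilon_{\mbf{S}}(\lambda)+\frac1L\sum_f\sum_{i,j=1}^N(1-\varphi_i\varphi_j)^2\,|\mbf{v}_i^\top\mbf{D}(f)\mbf{v}_j|^2 ,
\]
with $\varepsilon_{\mbf{S}}$ as in (\ref{eq:eS}). The added term is non--decreasing in $\lambda$. Hence the error at any $\lambda>\lambda_0$ is strictly larger than at $\lambda_0$.
\end{proof}

\section{Discussion and future work}

All three theorems of Vallarino et al.\ follow from the variances of the $M$ uncorrelated variables $Z_i$. The argument also explains the factor two. The filter acts once on the signal and twice on its spectrum, and applying a Tikhonov filter twice damps more than doubling its parameter, since $(1+\lambda/\sigma^2)^2>1+2\lambda/\sigma^2$ for $\lambda>0$.

The general four--term error formula of \cite{va20} is not needed for these theorems, but it retains its interest for signals with arbitrary spatial covariance, which we do not treat. For this reason Proposition \ref{prop:col} does not cover the simulations of \cite{va21}, which use sparse sources and also a differently normalized error. It would be useful to know for which spatial covariances the factor two persists, and whether a similar bound holds for normalized connectivity measures such as those studied in \cite{hi16,va23}.

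\begin{thebibliography}{11}

\bibitem{ah77}
H~C Andrews and B~R Hunt.
\newblock {\em Digital Image Restoration}.
\newblock Prentice--Hall, 1977.

\bibitem{bm18}
Y~Blau and T~Michaeli.
\newblock The perception--distortion tradeoff.
\newblock In {\em IEEE Conference on Computer Vision and Pattern Recognition}, 2018. Extended version: arXiv:1711.06077.

\bibitem{ca24}
L~Carini, I~Furci, and S~Sommariva.
\newblock Sparse optimization for estimating the cross--power spectrum in linear inverse models: from theory to the application in brain connectivity.
\newblock arXiv:2411.19225, 2024.

\bibitem{fr21}
D~Freirich, T~Michaeli, and R~Meir.
\newblock A theory of the distortion--perception tradeoff in {W}asserstein space.
\newblock arXiv:2107.02555, 2021.

\bibitem{ha98}
P~C Hansen.
\newblock {\em Rank--Deficient and Discrete Ill--Posed Problems}.
\newblock SIAM, 1998.

\bibitem{hi16}
A~S Hincapi\'e, J~Kujala, J~Mattout, S~Daligault, C~Delpuech, D~Mery, D~Cosmelli, and K~Jerbi.
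\newblock {MEG} connectivity and power detections with minimum norm estimates require different regularization parameters.
\newblock {\em Computational Intelligence and Neuroscience}, 2016:3979547, 2016.

\bibitem{lo84}
T~A Louis.
\newblock Estimating a population of parameter values using {B}ayes and empirical {B}ayes methods.
\newblock {\em Journal of the American Statistical Association}, 79:393--398, 1984.

\bibitem{va20}
E~Vallarino, S~Sommariva, M~Piana, and A~Sorrentino.
\newblock On the two--step estimation of the cross--power spectrum for dynamical inverse problems.
\newblock arXiv:1909.01266, 2019. Journal version in {\em Inverse Problems}, 36, 2020. Numbering refers to the arXiv version.

\bibitem{va21}
E~Vallarino, A~Sorrentino, M~Piana, and S~Sommariva.
\newblock The role of spectral complexity in connectivity estimation.
\newblock arXiv:2011.14827, 2020.

\bibitem{va23}
E~Vallarino et al.
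\newblock Tuning minimum--norm regularization parameters for optimal {MEG} connectivity estimation.
\newblock {\em NeuroImage}, 281, 2023.

\bibitem{we67}
P~Welch.
\newblock The use of fast {F}ourier transform for the estimation of power spectra: a method based on time averaging over short, modified periodograms.
\newblock {\em IEEE Transactions on Audio and Electroacoustics}, 15(2):70--73, 1967.

\end{thebibliography}

\end{document}
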